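# Fair Broadcast for Timely Updates in Mobile Networks: Order-Optimal Competitive Ratios for Lovász Norms of Age

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) broadcasts updates to $N$ mobile users whose channels vary arbitrarily. It observes the present channel states, selects a power level, and pays for energy and for a norm of the users' ages of information. We determine the optimal competitive ratio, up to an absolute constant factor, for every *Lovász norm*. This class includes the average age, the maximum age, and the mean of the $K$ largest ages. When transmission costs are unrestricted, the ratio is $\Theta(\Gamma/(1+\ln\Gamma))$, where $\Gamma$ is the normalized Hart–Mas-Colell potential of the norm. For the maximum age, this is $\Theta(\log N/\log\log N)$. If the power levels are replaced by arbitrary observed actions, the ratio becomes $\Theta(\Gamma)$. A deterministic greedy algorithm based on Shapley values attains these orders, and the lower bounds hold for randomized algorithms. We also obtain tight worst-case orders over all monotone norms whose spread (the cost of all users being stale, relative to the cheapest single user) is at most $N$.

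## I. Introduction

Traffic alerts, parking maps, and similar services send the same changing information to many moving users. The *age of information* [1] measures how stale each user's copy is. A single broadcast can refresh many users, but reaching those with poor channels takes more energy.

Hsu [2] studied this trade-off for the average age under arbitrary channel variations. The algorithms in [2] either stay silent or reach everyone, so all users have the same age. Their competitive bound, however, is at least $C_M/C_1$, the ratio of the largest to the smallest transmission cost. A guarantee independent of this ratio requires the AP to skip users who are expensive to reach. Ages then differ, and their average can hide a neglected minority. This paper asks *what guarantee is possible when the objective protects that minority, and when that guarantee is independent of the number of users.*

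Earlier competitive analyses do not settle this question. Tseng and Hsu [3] treated one user with an ON-OFF channel. Hsu and Tseng [4] treated one device with unobserved costs and adversarial age increments, and obtained a ratio linear in the cost range. Bhattacharjee and Sinha [5] studied the maximum age under unicast without channel states, where the optimal ratio is linear in $N$ up to a logarithmic factor. Mandal et al. [6] allowed channel states, for the average age of two or three users. Norms of delay have been studied for TCP acknowledgment [7], where each service clears every request. Set cover with delay [8] allows partial service, but its sets are always available.

We make three contributions.

1. For **every Lovász norm**, we identify one parameter $\Gamma$ that determines the order of the optimal competitive ratio (Theorem 3). With unrestricted costs, the order is $\Gamma/(1+\ln\Gamma)$ under power control and $\Gamma$ under arbitrary actions. Within this class, a guarantee independent of $N$ exists exactly when $\Gamma$ stays bounded.
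2. Over **all monotone norms of spread at most $N$**, the worst-case orders in these two models are $\log^2N/\log\log N$ and $\log^2N$, respectively (Theorem 4).
3. Under power control with $1\le C_1\le C_M\le\kappa C_1$, the optimal order for the maximum age and related norms is $\min\{\sqrt\kappa,\Gamma/(1+\ln\Gamma)\}$ (Theorem 5). The first term is attained without channel states.

Our algorithm extends the baseline called Greedy 2 in [2], which was simulated there but not analyzed. Balancing accumulated delay against service cost goes back to Dooly et al. [9]. The order $\log N/\log\log N$ is suggested by the trade-off between passes and approximation in streaming set cover [10]. The potential is due to Hart and Mas-Colell [11], and its normalized form appears as *summability* in cost sharing [12]. The main new tools are an inequality for this potential, Eq. (3), and a lower-bound construction with many time scales.

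## II. System Overview

### A. Network Model

The users form the set $[N]=\{1,\dots,N\}$, and time consists of slots $1,\dots,T$. In slot $t$, the AP observes a finite list of *actions* $(S,c)$, including the idle action $(\emptyset,0)$, and chooses one. Action $(S,c)$ delivers a fresh update to the users in $S$ at cost $c\ge0$. We consider two models.

**Power control.** This is the model of [2]. There are costs $0\le C_1\le\dots\le C_M$. In slot $t$, level $k$ costs $C_k$ and reaches a set $S_k(t)$, where
$$S_1(t)\subseteq\dots\subseteq S_M(t)=[N].$$
These sets can change arbitrarily between slots.

**General actions.** The list in each slot is arbitrary. This model includes unicast, beam selection, and interference constraints.

### B. Age Model

Let $(S(t),c(t))$ be the chosen action. The ages start at $a_i(0)=0$ and evolve as
$$a_i(t)=\begin{cases}0,& i\in S(t),\\ a_i(t-1)+1,& i\notin S(t).\end{cases}$$
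The age cost in slot $t$ is $\|a(t)\|$. The norm is *monotone*: $0\le a\le a'$ implies $\|a\|\le\|a'\|$.

Let $\mathbf 1_U$ be the indicator vector of $U$, and put $f(U)=\|\mathbf 1_U\|$. The function $f$ is monotone and subadditive. Define the *layered cost* of an age vector by
$$L(a)=\sum_{j\ge1}f(\{i:a_i\ge j\}).$$
The triangle inequality gives $\|a\|\le L(a)$. Let $D$ be the supremum of $L(a)/\|a\|$ over nonzero age vectors.

We call the norm a **Lovász norm** if $f$ is submodular and $D=1$. Every monotone submodular function that vanishes exactly on the empty set defines such a norm through its Lovász extension [13]. Section IV gives examples.

For a general monotone norm, define the **spread** as $\Delta=f([N])/\min_i f(\{i\})$. If all single users have the same cost, then $\Delta\le N$. In all cases,
$$D\le1+\ln\Delta.\tag{1}$$
To see this, write $L(a)=\int_0^\infty f(\{i:a_i\ge s\})\,ds$. The integrand is at most $\min\{f([N]),\|a\|/s\}$ and vanishes for $s>\|a\|/\min_if(\{i\})$. Integration gives Eq. (1).

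### C. Problem Formulation

The total cost is
$$J=\sum_{t=1}^T\bigl(c(t)+\|a(t)\|\bigr).$$
Let $OPT$ be its minimum when all action lists are known in advance. An online algorithm knows the norm and the lists up to the present slot. It is *$\rho$-competitive* if $\mathbb E[J]\le\rho\cdot OPT$ on every fixed instance.

For a given norm, let $\rho_{\rm pc}$ and $\rho_{\rm gen}$ be the infimal ratios of randomized online algorithms under power control and general actions, respectively. Unless stated otherwise, instances can have any horizon, channels, power levels, and transmission costs. All constants hidden by asymptotic notation are absolute.

## III. Scheduling Algorithm Design

Section III-A divides the age cost among the users. Section III-B turns this division into an online algorithm, and Section III-C gives matching lower bounds. Section III-D treats a bounded cost range.

### A. Sharing the Age Cost

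Let $U_p$ be the random subset that retains each user of $U$ independently with probability $p$. For submodular $f$, the Hart–Mas-Colell potential and its normalized maximum are
$$P(U)=\int_0^1\mathbb E[f(U_p)]\,\frac{dp}{p},\qquad \Gamma=\max_{U\ne\emptyset}\frac{P(U)}{f(U)}.\tag{2}$$
Thus $\Gamma$ is large when a small sample of stale users costs nearly as much as the whole set. Singletons show that $\Gamma\ge1$. Since $\mathbb E[f(U_p)]\le(1-(1-p)^N)f(U)$, we also have $\Gamma\le H_N$, the $N$th harmonic number.

**Definition.** Let $\alpha,G\ge1$. An *$(\alpha,G)$-rule* assigns to each set $U$ shares $\phi_i(U)\ge0$, $i\in U$, with sum $f(U)$. It also assigns a potential $0\le P(U)\le Gf(U)$, not necessarily that of Eq. (2). For all disjoint $X,Y\subseteq U$ and all $1\le\lambda\le1+\ln G$, these must satisfy
$$P(X\cup Y)+\frac{\lambda}{\alpha}f(X\cup Y)\le P(U)+\alpha e^\lambda\sum_{i\in X}\phi_i(U)+\lambda f(Y).\tag{3}$$

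In the analysis, $U$ is a set of stale users, and $X\cup Y$ contains those still unserved a little later. The offline schedule has meanwhile reached $X$ but has left $Y$ waiting. Eq. (3) charges the remaining users to a decrease in potential, the shares of $X$, and the offline age cost of $Y$.

**Lemma 1.**

(a) *If $f$ is submodular, its Shapley values and the potential in Eq. (2) form a $(1,\Gamma)$-rule.*

(b) *Every monotone norm has a $(4,\,17+2\ln N)$-rule.*

*Proof.* See Appendix A. ∎

### B. Online Scheduling Algorithm

Write $U_j(t)=\{i:a_i(t)\ge j\}$ for the $j$th layer, and $\bar S=[N]\setminus S$. Each user has a balance $g_i$, initially zero. It holds the user's shares of the layered cost since its last update:
$$g_i(t)=\begin{cases}0,&i\in S(t),\\[2pt] g_i(t-1)+\sum_{j=1}^{a_i(t)}\phi_i(U_j(t)),&i\notin S(t).\end{cases}\tag{4}$$

> **Algorithm 1** (with a sharing rule and a parameter $\beta\ge0$). In each slot $t$:
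>
> 1. For each available action $(S,c)$, compute the balances $g_i(t)$ that it would produce.
> 2. Take an action minimizing $c+\sum_i g_i(t)+\beta f(\bar S)$.

If $f(U)$ depends only on $|U|$, the Shapley share is simply $f(U)/|U|$. For the average age and $\beta=0$, Algorithm 1 is Greedy 2 of [2].

**Theorem 2.** *Run Algorithm 1 with an $(\alpha,G)$-rule, where $\alpha\le4$.*

(a) *Under power control, $\beta=0$ gives a competitive ratio of at most $32\alpha^2DG/(1+\ln G)$.*

(b) *Under general actions, a suitable $\beta=\Theta(G)$ gives a competitive ratio of $O(DG)$.*

*Proof.* See Appendix B. ∎

### C. Optimal Competitive Ratios

The main result is that Algorithm 1 has the optimal order for each Lovász norm individually.

**Theorem 3.** *For every Lovász norm,*
$$\rho_{\rm pc}=\Theta\!\left(\frac{\Gamma}{1+\ln\Gamma}\right),\qquad \rho_{\rm gen}=\Theta(\Gamma).$$
*The upper bounds are attained deterministically. The lower bounds hold for every monotone norm with submodular $f$, and the first needs only three power levels.*

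For general norms, a further logarithmic factor can be unavoidable.

**Theorem 4.** *For every monotone norm on $N\ge3$ users,*
$$\rho_{\rm pc}=O\!\left((1+\ln\Delta)\frac{\ln N}{\ln\ln N}\right),\qquad \rho_{\rm gen}=O\bigl((1+\ln\Delta)\ln N\bigr).$$
*Over monotone norms with $\Delta\le N$, the suprema of these ratios are $\Theta(\ln^2N/\ln\ln N)$ and $\Theta(\ln^2N)$, respectively.*

*Proofs.* See Appendix C. ∎

### D. Channel-Agnostic Scheduling Algorithm

When the cost range is small, the AP can ignore the channels and broadcast at level $M$ in every slot divisible by $\lceil\sqrt{C_M}\rceil$. For the norms below, either this schedule or Algorithm 1 has the optimal order.

**Theorem 5.** *Consider a Lovász norm with $f([N])=1$ for which $U=[N]$ attains the maximum in Eq. (2). Restrict power control to $1\le C_1\le C_M\le\kappa C_1$. The periodic schedule is $4\sqrt\kappa$-competitive, and the optimal randomized competitive ratio is*
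$$\Theta\!\left(\min\left\{\sqrt\kappa,\ \frac{\Gamma}{1+\ln\Gamma}\right\}\right).$$

*Proof.* See Appendix D. ∎

When the first term is smaller, present channel states improve the worst-case guarantee by at most a constant factor.

## IV. Examples

If $f(U)=\varphi(|U|)$, integrating the binomial probabilities in Eq. (2) gives $P(U)=\sum_{n=1}^{|U|}\varphi(n)/n$. The potential is also linear in $f$. These facts and Theorem 3 give the following table, where $N,r\ge3$.

| Age cost | $\Gamma$ | $\rho_{\rm pc}$ | $\rho_{\rm gen}$ |
|---|---|---|---|
| Weighted average | $1$ | $\Theta(1)$ | $\Theta(1)$ |
| Mean of the $K=N/r$ largest ages | $1+H_N-H_K$ | $\Theta(\ln r/\ln\ln r)$ | $\Theta(\ln r)$ |
| Sum of the maxima of disjoint groups of size $r$ | $H_r$ | $\Theta(\ln r/\ln\ln r)$ | $\Theta(\ln r)$ |
| Maximum | $H_N$ | $\Theta(\ln N/\ln\ln N)$ | $\Theta(\ln N)$ |

For instance, the mean age of the stalest one percent of users admits a guarantee independent of both population size and cost range. The maximum age does not. Theorem 5 applies to both objectives.

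## V. Conclusion

For every Lovász norm, the Hart–Mas-Colell potential determines the order of the optimal online guarantee for energy plus age. Charging users their Shapley shares attains this order.

For other norms, our bounds are tight in the worst case over spread at most $N$, but need not be tight norm by norm. For $\ell_p$ with $1<p<\infty$, they differ by a factor $O(1+(\ln N)/p)$. We have not optimized constants, and we make no running-time claim for computing the shares of an arbitrary norm.

## Appendix A: Proof of Lemma 1

Throughout, let $V=X\cup Y$. The case $U=\emptyset$ is trivial.

**Part (a).** For $z\in[0,1]^N$, let $\hat f(z)$ be the expected value of $f$ on a set containing each $i$ independently with probability $z_i$. This function is multilinear. Monotonicity and submodularity imply that each $\partial_i\hat f$ is nonnegative and nonincreasing in every coordinate. In Owen's form [14], the Shapley values are
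$$\phi_i(U)=\int_0^1\partial_i\hat f(p\mathbf 1_U)\,dp.$$
They are nonnegative and sum to $f(U)$.

Put $q=\min\{1,e^\lambda p\}$. For any set $W$, splitting the integral at $p=e^{-\lambda}$ gives
$$\int_0^1\hat f(q\mathbf 1_W)\,\frac{dp}{p}=P(W)+\lambda f(W).\tag{5}$$

Start from $p\mathbf 1_U$. Raise the coordinates in $X$ to $q$, and then those in $Y$. The resulting vector dominates $q\mathbf 1_V$. Since the partial derivatives are nonincreasing,
$$\hat f(q\mathbf 1_V)\le\hat f(p\mathbf 1_U)+(q-p)\sum_{i\in X}\partial_i\hat f(p\mathbf 1_U)+\hat f(q\mathbf 1_Y)-\hat f(p\mathbf 1_Y).$$
Integrate against $dp/p$, use $(q-p)/p\le e^\lambda$, and apply Eq. (5) to $V$ and $Y$. This gives Eq. (3) with $\alpha=1$.

**Part (b).** Let $\theta=8+\ln N$ and $G=2\theta+1$. Extending vectors by zero outside $U$, define
$$P(U)=\min_{z\in[0,2\theta]^U}\left\{\|z\|+f(U)\sum_{i\in U}e^{\theta-z_i}\right\}.$$
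The choice $z=2\theta\mathbf 1_U$ shows that $P(U)\le Gf(U)$. For a minimizer $z$, set
$$s=\sum_{i\in U}e^{\theta-z_i},\qquad \phi_i(U)=f(U)e^{\theta-z_i}/s.$$

Replacing each $z_i$ by $\min\{z_i+1,2\theta\}$ raises the norm by at most $f(U)$. It makes the exponential sum at most $s/e+1$. Minimality therefore gives $s\le2+s/e$, so $s\le4$. Consequently $z_i\ge\theta-\ln4\ge\theta/2$ for $i\in U$, and $\|z\|\ge\theta f(U)/2$.

Since $\theta\ge8$, we have $\lambda\le1+\ln(2\theta+1)\le\theta/2$. Let $z'$ equal $z-\lambda$ on $X$, equal $z$ on $Y$, and vanish elsewhere. It is feasible for $P(V)$ and satisfies
$$z'\le\left(1-\frac{\lambda}{2\theta}\right)z+\lambda\mathbf 1_Y.$$
Hence
$$\|z'\|\le\|z\|-\frac\lambda4f(U)+\lambda f(Y).$$
Also,
$$f(V)\sum_{i\in V}e^{\theta-z_i'}\le f(U)s+4e^\lambda\sum_{i\in X}\phi_i(U).$$
Adding the last two inequalities and using $f(V)\le f(U)$ gives Eq. (3) with $\alpha=4$. ∎

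## Appendix B: Proof of Theorem 2

For Algorithm 1, define
$$E=\sum_tc(t),\qquad A_j=\sum_tf(U_j(t)),\qquad A=\sum_{j\ge1}A_j.$$
Stars denote the corresponding quantities for an optimal offline schedule. Then
$$J\le E+A,\qquad E^*+A^*\le D\cdot OPT.\tag{6}$$
We also sum the balances of users whom the offline schedule serves while the algorithm does not:
$$R=\sum_t\ \sum_{i\in S^*(t)\setminus S(t)}g_i(t-1).$$
The first lemma bounds $R$ using the greedy choice. The second bounds $A$ in terms of $R$.

**Lemma 6.** *In both models,*
$$E+\beta A_1+R\le E^*+(1+\beta)A^*+A.\tag{7}$$
*Under power control with $\beta=0$, we also have*
$$A_1+R\le E^*+A^*.\tag{8}$$

*Proof.* Fix a slot $t$, and write $g(W)=\sum_{i\in W}g_i(t-1)$. Let $a^S$ be the age vector that results from serving $S$. The shares added in Eq. (4) then total
$$L(a^S)=f(\bar S)+\sum_{j\ge1}f(U_j(t-1)\setminus S).\tag{9}$$
Comparing the chosen action $(S,c)$ with the offline action $(S^*,c^*)$ gives
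$$\begin{aligned}&c+L(a^S)+\beta f(\bar S)+g(S^*\setminus S)\\&\qquad\le c^*+L(a^{S^*})+\beta f(\overline{S^*})+g(S\setminus S^*).\end{aligned}\tag{10}$$

By Eq. (9), $L(a^{S^*})\le f(\overline{S^*})+L(a(t-1))$. The balances in $g(S\setminus S^*)$ are erased in this slot, so their sum over all slots is at most the total amount added, which is $A$. Now sum Eq. (10). Using $U_1(t)=\overline{S(t)}$, $A_1^*\le A^*$, and $\sum_tL(a(t-1))\le\sum_tL(a(t))$ yields Eq. (7).

Under power control with $\beta=0$, we claim that
$$f(\bar S)+g(S^*\setminus S)\le c^*+f(\overline{S^*}).$$
If $S^*\subseteq S$, this follows from monotonicity. Otherwise $S\subseteq S^*$, and it follows from Eqs. (9) and (10). Summing gives Eq. (8). ∎

**Lemma 7.** *Let $w\ge1$ be an integer, let $1\le\lambda\le1+\ln G$, and set $n=\lceil2w(1+\alpha G/\lambda)\rceil$. Then*
$$A\le nA_1+\frac{2\alpha^2e^\lambda}{w\lambda}R+2\alpha wnA^*.\tag{11}$$

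*Proof.* Fix a layer $j$, and put $\ell=\lceil j/n\rceil$ and $j'=j+w\ell$. For $1\le t\le T-w\ell$, let
$$V=U_{j'}(t+w\ell)\subseteq U_j(t).$$
The algorithm serves no user of $V$ in slots $t+1,\dots,t+w\ell$. Divide these slots into $w$ windows of length $\ell$. Let $X_{j,t}$ contain the users of $V$ whom the offline schedule serves in every window. The remaining users form a set
$$Y_{j,t}\subseteq\bigcup_{m=1}^wU^*_\ell(t+m\ell).$$
Subadditivity gives $\sum_tf(Y_{j,t})\le wA_\ell^*$.

Define
$$\Pi_j=\sum_{t=1}^TP(U_j(t)),\qquad Z_j=\sum_{t=1}^{T-w\ell}\sum_{i\in X_{j,t}}\phi_i(U_j(t)).$$
Layer $j'$ is empty in the first $w\ell$ slots. Summing Eq. (3) over $t$ therefore gives
$$\Pi_{j'}+\frac\lambda\alpha A_{j'}\le\Pi_j+\alpha e^\lambda Z_j+\lambda wA^*_\ell.\tag{12}$$

We sum Eq. (12) over $j$ using three facts.

- Each share in $Z_j$ stays in its user's balance through all $w$ windows, so $R$ counts it at least $w$ times. Thus $\sum_jZ_j\le R/w$.
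- Each value of $\ell$ arises from exactly $n$ values of $j$.
- The map $j\mapsto j'$ is injective. It misses exactly the set $I$ of the first $w$ integers in each consecutive block of $n+w$ positive integers. Since $A_j$ is nonincreasing, each term of a later block is at most the average of the preceding block. Hence $\sum_{j\in I}A_j\le wA_1+wA/n$.

The potentials cancel except for $\sum_{j\in I}\Pi_j\le G\sum_{j\in I}A_j$. We obtain
$$\frac\lambda\alpha A\le\left(G+\frac\lambda\alpha\right)w\left(A_1+\frac An\right)+\frac{\alpha e^\lambda}{w}R+\lambda wnA^*.$$
Multiply by $\alpha/\lambda$, use $w(1+\alpha G/\lambda)\le n/2$, and rearrange. ∎

**Part (a) of the theorem.** Take $w=1$ and $\lambda=1+\ln G$, and put $\gamma=G/\lambda\ge1$. Then $n\le5\alpha\gamma$, and the coefficient of $R$ in Eq. (11) is $2e\alpha^2\gamma$. Eqs. (8) and (11) give
$$A\le15.5\,\alpha^2\gamma(E^*+A^*).$$
By Eq. (7),
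$$E+A\le E^*+A^*+2A\le32\alpha^2\gamma(E^*+A^*).$$
Now apply Eq. (6).

**Part (b).** Take $\lambda=1$, $w=\lceil4e\alpha^2\rceil$, and $\beta=2n$. Eq. (11) gives $2A\le\beta A_1+R+4\alpha wnA^*$. Combining this with Eq. (7),
$$E+A\le E^*+(1+2n+4\alpha wn)A^*.$$
Here $w=O(1)$ and $n=\Theta(G)$, so Eq. (6) completes the proof. ∎

## Appendix C: Proofs of Theorems 3 and 4

The upper bounds follow from Lemma 1, Theorem 2, and Eq. (1). All the lower bounds come from the following construction.

Fix integers $h\ge2$ and $1\le d\le h^2$, and put $Q=2^dh^3+2$. Divide the users into $Qd$ *teams* $\mathcal T_{u,j}$, where $0\le u<Q$ and $1\le j\le d$. Each team has $h^{4h}$ users under power control and $4^h$ users under general actions. Define
$$\|a\|=\max_u\sum_{j=1}^d2^{-j}\max_{i\in\mathcal T_{u,j}}|a_i|.\tag{13}$$

**Lemma 8.** *For this norm, every randomized online algorithm has competitive ratio at least $dh/52$ in the corresponding model.*

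*Proof.* We construct a random instance. A team is either *resting* or undergoing a *test*. Every non-idle action reaches all resting users, and in each slot a free action reaches exactly those users.

A test contains $h$ *bursts*, indexed by $r=1,\dots,h$. During a burst, certain subsets of the team are *offered*: an action reaches that subset together with the resting users. All secrets below are independent and uniform.

*Bursts under power control.* Let $b=h^4$, and identify the team with $[b]^h$. Burst $r$ has a secret $\sigma_r\in[b]$ and lasts $b+1$ slots.

- Slot $v\le b$ offers the users whose $r$th coordinate is $v$.
- The last slot offers those whose $r$th coordinate differs from $\sigma_r$.

Level 1 reaches the resting users, level 2 also reaches the offered set, and level 3 reaches everyone. An offline schedule serves the whole team by using level 2 in slot $\sigma_r$ and in the last slot.

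*Bursts under general actions.* Identify the team with $2^h$ copies of $\{0,1\}^h$. Burst $r$ gives each copy two slots and a secret bit.

- The first slot offers a choice between the two halves of the copy determined by coordinate $r$.
- The second offers only the half whose $r$th coordinate differs from the secret.

All actions are free. An offline schedule again serves the whole team in each burst.

*Timing.* Group the slots into $m\ge Q$ *frames* of length $F$, where $F$ is $Qd$ times the burst length. Each team has its own block of slots in every frame in which a burst can take place.

For every $\tau=Q,\dots,m$ and every $j$, test team $\mathcal T_{\tau\bmod Q,\,j}$ during frames $\tau-2^jh^3,\dots,\tau$. Place burst $r$ in frame $\tau-2^jr^3$. A team rests for at least one frame before each of its tests.

Put $B=h^3F^2$. Under power control, set
$$C_1=0,\qquad C_2=B/b=F^2/h,\qquad C_3=QdB.$$

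*Offline cost.* Serve the resting users in every slot, and serve the whole team in every burst. Consider a tested team of index $j$ in frame $\tau-x$.

If $x<2^jh^3$, let $r$ be the least integer with $2^jr^3>x$, so that $(r-1)^3\le2^{-j}x$. The team was served in frame $\tau-2^jr^3$. Its ages, multiplied by $2^{-j}$, are at most
$$2^{-j}(2^jr^3-x+1)F\le3r^2F\le6\bigl(1+(2^{-j}x)^{2/3}\bigr)F.$$
The final bound also holds for $x=2^jh^3$, when the ages are at most $F$.

For a fixed $u$, all teams under test have the same $\tau$, and hence the same $x$. They satisfy $2^{-j}x\le h^3$, so their terms $(2^{-j}x)^{2/3}$ sum to at most $h^2/(1-2^{-2/3})\le3h^2$. The norm is therefore at most $6(d+3h^2)F\le24h^2F$ in every slot.

Each test costs at most $2F^2$ in transmissions, and there are at most $dm$ tests. For every realization,
$$OPT\le26h^2F^2m.\tag{14}$$

*Online cost.* Say that the algorithm *fails* a test if some user of the team receives nothing during the test. That user has age at least $2^jh^3F$ throughout frame $\tau$. All tests ending in this frame have the same $u$, so their contributions to Eq. (13) add. The total age cost is thus at least $B$ times the number of failed tests.

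Under power control, consider the user $(\sigma_1,\dots,\sigma_h)$. During the test, it can be reached only by level 3, or by level 2 in slot $\sigma_r$ of some burst $r$. The decisions in the first $b$ slots of a burst are independent of its secret. Hence
$$\Pr[\text{failure}]\ge1-\mathbb E[n_2]/b-\mathbb E[n_3],$$
where $n_2$ counts uses of level 2 in the test's bursts, and $n_3$ counts uses of level 3 during the test.

Multiply by $B$ and sum over tests. Bursts are disjoint, and at most $Qd$ tests run at once, so the subtracted terms total at most the expected transmission cost. Thus $\mathbb E[J]$ is at least $B$ times the number of tests.

Under general actions, call the half served in a copy's first slot the algorithm's *guess*, taking the guess to be 0 if it serves neither half. Conditional on the past, each guess differs from its secret with probability $1/2$. These events are therefore independent. If all $h$ guesses for a copy are wrong, the user whose coordinates are the secrets receives nothing. The failure probability is at least $1-(1-2^{-h})^{2^h}\ge1/2$.

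In both models,
$$\mathbb E[J]\ge\tfrac12dh^3F^2(m-Q+1).\tag{15}$$
For each algorithm, some fixed choice of secrets satisfies Eq. (15), with the expectation taken only over the algorithm's randomness. Divide by Eq. (14) and let $m\to\infty$. ∎

The choice $C_1=0$ is only a convenience: a positive $C_1\le C_2$ adds at most $C_1T$ to Eq. (14).

**Lower bounds in Theorem 4.** The norm in Eq. (13) has spread below $2^d$, which is less than its number of users. The logarithm of that number is $O(d+h\ln h)$ under power control and $O(d+h)$ under general actions.

For a small absolute constant $\varepsilon>0$, take $d=\lfloor\varepsilon\ln N\rfloor$. Take $h=\lfloor\varepsilon\ln N/\ln\ln N\rfloor$ under power control and $h=d$ under general actions. For large $N$, we have $d\le h^2$, and the construction has at most $N$ users. Add identical copies of one user to its team until there are exactly $N$. Lemma 8 gives the claimed bounds. ∎

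For Theorem 3, we show that a norm with large $\Gamma$ contains a large maximum-age problem.

**Lemma 9.** *Let $f$ be submodular, and let $U$ attain the maximum in Eq. (2). For $0<p\le1$,*
$$\mathbb E[f(U_p)]\ge\left(1-\frac{\ln(1/p)}\Gamma\right)f(U).\tag{16}$$
*Moreover, $U$ contains at least $\lfloor e^{\Gamma/2}\rfloor/3$ disjoint groups $W$ with $f(W)\ge f(U)/4$.*

*Proof.* Sampling twice multiplies the sampling probabilities. Therefore
$$\Gamma\,\mathbb E[f(U_p)]\ge\mathbb E[P(U_p)]=\int_0^p\mathbb E[f(U_q)]\,\frac{dq}q\ge P(U)-f(U)\ln\frac1p.$$
Since $P(U)=\Gamma f(U)$, this proves Eq. (16).

Now assign each user of $U$ independently and uniformly to one of $\lfloor e^{\Gamma/2}\rfloor$ groups. By Eq. (16), some assignment has average group value at least $f(U)/2$. No value exceeds $f(U)$, so at least one third of the values are at least $f(U)/4$. ∎

**Lower bounds in Theorem 3.** We may assume that $\Gamma$ is large, since every ratio is at least 1. Use the construction with $d=1$, for which Eq. (13) is half the maximum age.

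Choose the largest $h$ for which Lemma 9 supplies one group per user of the construction. Then $h=\Omega(\Gamma/\ln\Gamma)$ under power control and $h=\Omega(\Gamma)$ under general actions. Give each chosen group the channels of its corresponding user. Treat all other users as always resting, and multiply all transmission costs by $2f(U)$.

Let $a_{\max}$ be the largest age among the chosen groups. Every schedule has $\|a\|\ge f(U)a_{\max}/4$. The offline schedule of Lemma 8 keeps all other users at age zero, so it has $\|a\|\le f(U)a_{\max}$. The comparison of Eqs. (14) and (15) loses at most a factor of 4, giving a ratio of at least $h/208$. ∎

## Appendix D: Proof of Theorem 5

**Upper bound.** The periodic schedule keeps all ages equal and costs at most $2T\min\{T,\sqrt{C_M}\}$.

If a schedule makes $n$ transmissions, its $T-n$ idle slots form at most $n+1$ runs. In the $s$th slot of a run, every age is at least $s$. By convexity, the schedule costs at least
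$$nC_1+\frac{(T-n)^2}{2(n+1)}.$$
We bound this expression in three cases.

- If $n=0$, it equals $T^2/2$.
- If $n\ge T/2$, it is at least $T\sqrt{C_1}/2$, since $C_1\ge1$.
- Otherwise, it is at least $nC_1+T^2/(16n)\ge T\sqrt{C_1}/2$.

Thus $OPT\ge\frac12T\min\{T,\sqrt{C_1}\}$, and the periodic schedule is $4\sqrt\kappa$-competitive. Theorem 3 supplies the other upper bound.

**Lower bound.** We may assume that both terms of the minimum are large. Choose the largest integer $h$ with $h^2\le\kappa$ and $4h\ln h\le\Gamma$. It has the order claimed in the theorem. Set
$$b=h^2,\qquad F=b+1,\qquad M=2,\qquad C_1=F^2,\qquad C_2=bF^2.$$

Use $m$ frames of $F$ slots. In each frame, draw an independent uniform color in $[b]$ for every user, and an independent uniform secret color $\sigma$. In slot $v\le b$, level 1 reaches the users of color $v$. In the last slot, it reaches all users except those of color $\sigma$.

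An offline schedule serves everyone in each frame with two level-1 transmissions. Its ages are at most $2F$, so $OPT\le4F^2m$.

Call a frame *lucky* if the online algorithm uses level 1 in slot $\sigma$, or uses level 2 in any slot. Let $Z$ count the lucky frames, and let $E$ be the total transmission cost. The decisions in the first $b$ slots of a frame are independent of its secret, so
$$\mathbb E[Z]\le\frac{\mathbb E[E]}{bF^2}.$$

For $\tau\ge h$, let $W_\tau$ contain the users who drew the secret color in each of frames $\tau-h+1,\dots,\tau$. Each user belongs to $W_\tau$ independently with probability $b^{-h}$. Eq. (16) gives $\mathbb E[f(W_\tau)]\ge1/2$.

Let $Z_\tau$ count the lucky frames among these $h$ frames. If $Z_\tau=0$, all users of $W_\tau$ have age at least $(h-1)F$ throughout frame $\tau$. Since $f\le1$, the age cost of that frame is always at least
$$(h-1)F^2\bigl(f(W_\tau)-Z_\tau\bigr).$$
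Summing over $\tau$ and using $\sum_\tau Z_\tau\le hZ$ gives
$$\mathbb E[J]\ge\mathbb E[E]+(h-1)F^2\left(\frac{m-h+1}{2}-h\,\mathbb E[Z]\right)\ge\frac{(h-1)F^2(m-h+1)}2.$$
Fix the colors and secrets as at the end of Lemma 8 and let $m\to\infty$. The ratio is at least $(h-1)/8$. ∎
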